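\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries A Nearly Tight Lower Bound for Constrained Simulation Optimization with Weakly Convex Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The guarantee of Jin, Gao and Lam for constrained simulation optimization assumes smooth sample paths. Queuing outputs have kinks, including those of the serial system on which their method is tested. We study a class that contains such models: Lipschitz, weakly convex sample paths with smooth means and a bounded initial gap. Let $d$ be the dimension, $\eps$ the tolerance on the norm of the projected gradient of the Lagrangian, and $\ell=\ln(d/\eps)$. For $d\gtrsim\ell^2$ and $\eps\lesssim\ell^{-6}$, we prove that every algorithm needs $\tilde\Omega(\min\{d^{3/2}\eps^{-3},d\eps^{-4}\})$ simulation runs in the worst case. This holds with unlimited reuse of common random numbers, a known linear objective and a single constraint. If runs also return pathwise gradients, the bound is $\tilde\Omega(\min\{\sqrt d\,\eps^{-3},\eps^{-4}\})$. For a fixed number of constraints, both bounds are attained up to logarithmic factors. Thus the $\tilde O(d\eps^{-7})$ bound of Jin, Gao and Lam can be lowered to $\tilde O(d\eps^{-4})$ on this class, and $4$ is the least exponent compatible with linear dependence on $d$.
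\end{abstract}

\section{Introduction}
A constrained simulation optimization (CSO) problem has the form
\begin{equation}\label{eq:cso}
\min_{x\in\X}\ h_0(x)=\E[h_0(x;\xi)]\quad\text{s.t.}\quad h_j(x)=\E[h_j(x;\xi)]\le0,\quad j=1,\dots,m,
\end{equation}
where $\X\subset\R^d$ is convex and the sample paths $h_j(\cdot;\xi)$ are evaluated by simulation. Jin, Gao and Lam \cite{JGL} solve \eqref{eq:cso} by min-max gradient search (MGS), which combines common random numbers (CRNs) with a momentum estimator. They bound the squared norm of the projected gradient of the Lagrangian. With the tolerance $\eps$ placed on the norm itself, as it is throughout this paper, MGS needs $\tilde O(d\eps^{-7})$ runs.

Their analysis requires every sample path to have a Lipschitz gradient. This fails in their first experiment, a serial queuing system, because waiting times are built from maxima. Those paths still have useful structure. They are weakly convex, so every kink bends upward, and their mean is smooth. We determine how far the bound of \cite{JGL} can be improved for models with this structure.

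\textbf{Our Contributions.} Put
\[
\ell=\ln(d/\eps),\qquad \mathcal R(d,\eps)=\eps^{-3}\min\{\sqrt d,\ \eps^{-1}\}.
\]
Our main result, Theorem~\ref{thm:lower}, concerns Lipschitz, weakly convex paths with smooth means. When $d\gtrsim\ell^2$ and $\eps\lesssim\ell^{-6}$, every randomized algorithm needs $\tilde\Omega(d\mathcal R)$ runs, or $\tilde\Omega(\mathcal R)$ runs with pathwise gradients. The algorithm may query anywhere and reuse any seed at any time. The hard problems have the format of the queuing experiment, with a known linear cost and one simulated constraint. If $d\ge\eps^{-2}$, the constraint paths can even be convex, with a known quadratic cost.

The factor $\sqrt d$ has a simple source. A weakly convex path can replace its gradient by an independent one over a distance of about $1/\sqrt d$ while its mean stays smooth. For $d\le\eps^{-2}$, a descent of length $1/\eps$ then passes through $\sqrt d/\eps$ independent estimation problems, each costing $d\eps^{-2}$ runs. Two difficulties arise in making this rigorous. First, the usual way to switch noise on and off is to multiply it by a gate, which destroys weak convexity. We instead take a randomly perturbed maximum of smooth pieces. Second, the number of estimation problems can far exceed $d$. We arrange them in a sliding window that reuses the same coordinates.

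To show that the lower bound is sharp, Theorem~\ref{thm:upper} gives a matching algorithm for any fixed $m$.

\textbf{Related Work.} For unconstrained problems, $O(d\eps^{-4})$ runs suffice with two-point estimators \cite{GL}, and variance reduction gives the order $d\eps^{-3}$ when the paths are smooth \cite{SPIDER}. For weakly convex problems, $O(\eps^{-4})$ stochastic subgradients suffice for a Moreau-envelope criterion \cite{DD}. With simulated constraints, \cite{NB} obtain $O(d\eps^{-6})$ runs. With stochastic gradients, mean-square smoothness and a regularity condition, \cite{AW} obtain $\tilde O(\eps^{-5})$. See \cite{CGR} for a recent account, which includes an $O(\eps^{-3})$ bound under Lipschitz Hessians and full-rank Jacobians.

Arjevani et al.\ \cite{Arj} prove first-order lower bounds of $\Omega(\eps^{-4})$, and of $\Omega(\eps^{-3})$ under mean-square smoothness. The work closest to ours is by Xia and Yuan \cite{XY}. They prove an $\Omega(d\eps^{-4})$ bound for function values with seed reuse, in dimension $d\gtrsim\eps^{-2}\ln(1/\eps)$. Zhang et al.\ \cite{Zh} prove a related bound for Goldstein stationarity on a ball. Neither result imposes weak convexity on the paths, and both bounds are linear in $d$. Up to logarithms, Theorem~\ref{thm:lower} extends the rate of \cite{XY} to weakly convex paths on compact domains, and it gives the sharp rate in the range $\ell^2\lesssim d\le\eps^{-2}$. For Goldstein stationarity, an earlier factor $d^{3/2}$ turned out to be removable \cite{KS}. Here it is necessary.

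Our construction borrows hidden chains from \cite{CDHS}, hidden valleys from \cite{Vav,BM}, and maxima of random affine functions from \cite{NY}. As in \cite{XY}, the chain and the estimation problems occupy separate blocks of variables. The matching algorithm combines prox-linear steps \cite{ZX} with multilevel corrections \cite{Giles,ZXG}.

Section~\ref{sec:method} gives the model and the algorithm, and Section~\ref{sec:analysis} proves the two bounds. Section~\ref{sec:queue} checks the assumptions for the queue, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

\section{Methodology}\label{sec:method}

\paragraph{Notation.} Norms of vectors are Euclidean. We write $\mathcal P_{\mathcal Z}$ for the projection onto a convex set $\mathcal Z$ and $\mathcal N_{\mathcal Z}$ for its normal cone. A function is $\rho$-weakly convex if adding $\frac\rho2\|\cdot\|^2$ makes it convex. It is $L$-smooth if its gradient is $L$-Lipschitz. We take $\eps\in(0,1/3)$, and $\tilde O,\tilde\Omega$ hide powers of $\ell$.

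\subsection{Problem Formulation and Assumptions}
Following \cite{JGL}, let $h(x,y)=h_0(x)+\sum_jy(j)h_j(x)$ and $\Y=\{y:0\le y\le\bar y\}$. Fix any $\gamma,\lambda\in(0,1]$. A pair $(x,y)\in\X\times\Y$ is \emph{$\eps$-stationary} if $\|\mathfrak g(x,y)\|\le\eps$, where $\mathfrak g=(\mathfrak g_x,\mathfrak g_y)$ and
\[
\mathfrak g_x=\gamma^{-1}\big(x-\mathcal P_\X[x-\gamma\nabla_xh]\big),\qquad
\mathfrak g_y=\lambda^{-1}\big(y-\mathcal P_\Y[y+\lambda\nabla_yh]\big).
\]
Let $\Phi(x)=\max_{y\in\Y}h(x,y)$. One constant $K\ge1$ bounds all the problem parameters. Let $\X^+$ be the open $1/K$-neighborhood of $\X$.

\begin{assumption}\label{a1}
$\X$ is compact and convex, $0<\bar y(j)\le K$, and a point $x_{\rm in}\in\X$ is given with $\Phi(x_{\rm in})-\min_\X\Phi\le K$.
\end{assumption}
\begin{assumption}\label{a2}
On $\X^+$, each path $h_j(\cdot;\xi)$ is $\Lambda(\xi)$-Lipschitz and $\rho(\xi)$-weakly convex, where $\E e^{\Lambda/K}\le2$ and $\E\rho\le K$.
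\end{assumption}
\begin{assumption}\label{a3}
Each mean $h_j$ is $K$-smooth on $\X^+$, and $\operatorname{Var}h_j(x;\xi)\le K^2$ for $x\in\X$ and $j\ge1$.
\end{assumption}

The assumptions of \cite{JGL} imply these for a suitable $K$.

The algorithm has access to independent hidden seeds $\xi_1,\xi_2,\dots$. A \emph{run} takes an index $k$ and a point $x$, both chosen adaptively, and returns $h_0(x;\xi_k),\dots,h_m(x;\xi_k)$. A \emph{gradient run} also returns a measurably selected subgradient of each path at $x$. Indices may be repeated freely, so the model covers every way of using CRNs through the choice of seeds.

\subsection{Gradient Differences along Kinked Paths}
In this subsection and the next, constants may depend on $K$ and $m$. Write $H=(h_0,\dots,h_m)$, and let $\nabla H$ be its Jacobian.

\begin{lemma}\label{lem:kink}
Under Assumptions \ref{a2} and \ref{a3}, let $g(x;\xi)$ be a subgradient of $h_j(\cdot;\xi)$ at $x$. For $x,x'\in\X$, we have $\E g(x;\xi)=\nabla h_j(x)$ and
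\[
\E\|g(x;\xi)-g(x';\xi)\|^2=O(V),\qquad V=\ell\min\{1,\sqrt d\,(\|x-x'\|+\eps)\}.
\]
\end{lemma}

For smooth paths the left side is $O(\|x-x'\|^2)$, which is what the momentum analysis of MGS uses. Lemma~\ref{lem:kink} is the substitute for kinked paths, and it leads to the following estimators.

\begin{lemma}\label{lem:est}
Under the same assumptions, let $a,p\in(0,1/2)$. With probability at least $1-p$, the matrix $\nabla H(x)-\nabla H(x')$ can be estimated to Frobenius error $a$ from $O((1+dV/a^2)\ln(1/p))$ runs, or from $O((1+V/a^2)\ln(1/p))$ gradient runs. The same bounds with $V=1$ hold for $\nabla H(x)$. The constraint values at $x$ need $O(a^{-2}\ln(1/p))$ runs.
\end{lemma}

\subsection{A Multilevel Prox-Linear Algorithm}
Let $\varphi(w)=w(0)+\sum_j\bar y(j)[w(j)]_+$, so that $\Phi=\varphi\circ H$. Choose $C_1\ge1$ that bounds $\|(1,\bar y)\|$ and bounds the operator norm and Lipschitz constant of $\nabla H$ on $\X$. Set
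\[
\eta=\eps/(21C_1^2),\qquad A=14C_1^2,\qquad Q=2^{\bar\nu}\in[1/\eta,2/\eta),\qquad a=\eta/(\bar\nu+1),
\]
with $\bar\nu$ an integer. In Algorithm~\ref{alg}, every estimate comes from Lemma~\ref{lem:est} with fresh seeds.

\begin{algorithm}[htbp]
\caption{Multilevel prox-linear search}\label{alg}
\begin{algorithmic}[1]
\State Set $x_0=x_{\rm in}$.
\For{at most $\lfloor K/\eta\rfloor+1$ epochs}
\State Let $\hat H_0$ estimate $H(x_0)$ to error $\eta$, and let $G_0$ estimate $\nabla H(x_0)$ to error $a$.
\For{$k=0,\dots,Q-1$}
\State If $k\ge1$, let $k'=k-2^\nu$, where $2^\nu$ is the largest power of $2$ dividing $k$. Set $G_k=G_{k'}+E_k$, where $E_k$ estimates $\nabla H(x_k)-\nabla H(x_{k'})$ to error $a$.
\State Let $x^+$ minimize $\varphi(\hat H_k+G_k(x-x_k))+\frac A2\|x-x_k\|^2$ over $\X$, with multiplier $y\in\Y$.
\State If $\|x^+-x_k\|\le\eta$, \textbf{return} $(x^+,y)$.
\State Set $x_{k+1}=x_k+\eta(x^+-x_k)/\|x^+-x_k\|$ and $\hat H_{k+1}=\hat H_k+G_k(x_{k+1}-x_k)$.
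\EndFor
\State Set $x_0=x_Q$.
\EndFor
\end{algorithmic}
\end{algorithm}

The entry $\hat H_0(0)$ does not affect the iterates and need not be computed. In the analysis we set it to $h_0(x_0)$.

\section{Complexity Analysis}\label{sec:analysis}

\subsection{The Lower Bound}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge C\ell^2$ and $\eps\le c\ell^{-6}$. Suppose a randomized algorithm returns an $\eps$-stationary point with probability at least $2/3$ on every problem satisfying Assumptions \ref{a1}--\ref{a3} with $K=10$ and $m=1$. Then its budget is at least
\[
c\,\ell^{-16}\,d\,\mathcal R(d,\eps)\ \text{ runs},\qquad\text{or}\qquad c\,\ell^{-16}\,\mathcal R(d,\eps)\ \text{ gradient runs}.
\]
This holds even if the objective is a known linear function, $x_{\rm in}$ is strictly feasible, and queries may be made anywhere in $\R^d$. If $d\ge\eps^{-2}$, it also holds with a known quadratic objective and convex constraint paths.
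\end{theorem}

\begin{proof}
The proof has five steps. We construct a random function, check its regularity, locate its stationary points, bound the progress of any algorithm, and convert the function into a CSO problem. All constants in this proof and in Appendix~\ref{app:lower} are absolute.

\paragraph{Step 1: Construct the instance.}
Let $n=\lfloor(d-2)/2\rfloor$ and $\beta=10^{-5}$. Let $\Lambda_0=C_0\ell^2$, where $C_0\ge1$ is the constant of Lemma~\ref{lem:reg} below, which does not depend on the value of $\delta$. Set
\begin{gather*}
\delta=48\Lambda_0\eps/\beta,\qquad s=\max\{\ell/\sqrt n,\ 2\ell^4\delta\},\qquad \theta=s^2/\ell^2,\qquad \kappa=\ell^4\delta/s\le1/2,\\
M=\lfloor1/(500s^2)\rfloor,\qquad J=\lfloor1/\kappa\rfloor\ge2,\qquad T=JM.
\end{gather*}
By the choice of $c$ and $C$, we may assume that $\ell$ is large and that $s$ and $\delta$ are small. The quantities $n,T,1/\theta,1/\delta$ are at most $e^{O(\ell)}$, and $ns^2\ge\ell^2$. We call a quantity \emph{negligible} if it is at most $e^{O(\ell)-\Omega(\ell^2)}$.

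The variable is $q=(t,v,z)\in\R\times\R^n\times\R^n$, with domain
\[
\Q=\{0\le t\le J,\ \|v\|\le1,\ \|z\|\le s\}.
\]
Two sequences of vectors in $\R^n$ are hidden. Given $a_1,\dots,a_{i-1}$, the vector $a_i$ is uniform among the unit vectors orthogonal to its last $12M$ predecessors. Note that $12M\le n/2$. Independently, the \emph{keys} $u_1,\dots,u_T$ are i.i.d.\ $N(0,I/n)$. The event
\[
\mathcal U=\{0.9\le\|u_i\|\le1.1\text{ for all }i,\quad|\ip{u_i}{u_j}|\le1/256\text{ for all }i\ne j\}
\]
fails with negligible probability.

Fix a smooth radial map $\Pi$ from $\R^n$ into the ball of radius $2$ that is the identity on the unit ball and has $O(1)$ first and second derivatives. For $1\le i\le T$ define
\[
p_i=\ip{a_i}{\Pi(v)}/s,\qquad r_i=4\ip{u_i}{\Pi(z/s)}.
\]
We call $p_i$ the $i$th \emph{counter}. Fix three smooth nondecreasing functions on $\R$:
\begin{itemize}
\item $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$, and $\Psi'\le2$;
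\item $\Xi=0$ on $(-\infty,-2]$, $\Xi=1$ on $[2,\infty)$, and $\Xi'=1/2$ on $[-1/2,1/2]$;
\item $\chi=0$ on $[-1/4,1/4]$, $\chi'=1$ on $(-\infty,-1/2]\cup[1/2,2]$, $\chi'=0$ on $[3,\infty)$, and $\chi'\le1$.
\end{itemize}
By convention, $\Psi(p_0)=1$ and $\Psi(p_{T+1})=0$. For $k\in\{1,2,4\}$, the window $\omega_i^k(t)=1-\Psi(|t-i/M|-k+1)$ equals $1$ for $|t-i/M|\le k$ and $0$ for $|t-i/M|\ge k+1$.

The deterministic part of the instance is
\begin{equation}\label{eq:D}
D(q)=\kappa t\,[1-2\Psi(S)]-\delta s\sum_{i=1}^T\omega_i^4(t)\Big[\ell^3\chi(p_i)+\big(\Psi(p_{i+1})+\beta\Psi(r_i)\big)\Xi(p_i)\Big],
\end{equation}
where $S=\frac2M\sum_{i=1}^T\omega_i^1(t)\Psi(p_i)$. The first term pushes $t$ forward when the nearby counters are large and backward when they are small. In the sum, counter $i$ is pushed up once it has left $[-1/4,1/4]$, once its successor is large, or once $z$ points along its key.

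A seed $\xi$ consists of independent variables $\zeta_1,\dots,\zeta_T\sim N(0,I/n)$ and $\Gamma_0,\dots,\Gamma_T$, the latter being standard Gumbel variables shifted to mean zero. Put $\bar\zeta_i=\zeta_i\mathbf 1\{\|\zeta_i\|\le2\}$ and $\psi(z)=2(\sqrt{1+\|z\|^2}-1)$. For $\alpha\in[0,1]$, define the \emph{pieces} $\sigma_0^\alpha=0$ and
\begin{equation}\label{eq:sigma}
\sigma_i^\alpha=\ip{\bar\zeta_i-\alpha\delta u_i}{z}-\psi(z)+s^2(5b_i-2),\qquad
b_i=\omega_i^2(t)\,\Psi(p_{i-1})\,(1-\Psi(p_i)).
\end{equation}
Given the $\zeta_i$, the Gumbel-max identity says that $\max_i(\sigma_i^\alpha+\theta\Gamma_i)$ has the law of $\theta\ln\sum_ie^{\sigma_i^\alpha/\theta}+\theta\Gamma_0$. Its mean is therefore
\[
\mathcal M_\alpha(q)=\E\Big[\theta\ln\sum_{i=0}^Te^{\sigma_i^\alpha/\theta}\Big].
\]
The hard sample path and its mean are
\[
f(q;\xi)=D(q)+\max_{0\le i\le T}(\sigma_i^1+\theta\Gamma_i)-\mathcal M_0(q),\qquad
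F=D+\mathcal E,\qquad\mathcal E=\mathcal M_1-\mathcal M_0.
\]
The function $\mathcal M_0$ does not involve the keys. Subtracting it removes the ripples that the maximum would otherwise leave in the mean.

\paragraph{Step 2: Check regularity.}
\begin{lemma}\label{lem:reg}
There is an absolute constant $C_0$ such that the following holds on $\mathcal U$. Every path $f(\cdot;\xi)$ is $\Lambda_0$-Lipschitz and $\Lambda_0$-weakly convex on the whole space, and $F$ is $\Lambda_0$-smooth. On $\Q$, we have $|F|\le\Lambda_0/2$ and $\operatorname{Var}f\le\Lambda_0^2$.
\end{lemma}

\paragraph{Step 3: Locate the stationary points.}
In partial derivatives, we regard $D$ and $\mathcal E$ as functions of $(t,p_1,\dots,p_T,z)$. The next lemma shows that the main effect of the noise on the mean is to pull $z$ toward the key selected by the $b_i$.

\begin{lemma}\label{lem:noise}
On $\mathcal U$, the following hold at every point of $\Q$.
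\begin{enumerate}
\item[(i)] $|\partial_t\mathcal E|$ and $|\partial_{p_i}\mathcal E|$ are $O(\ell^2\delta s)$, and $\partial_{p_i}\mathcal E=0$ unless $1<p_i<2$.
\item[(ii)] If $b_i=1$ and $b_j=0$ for all $j\ne i$, then $\|\nabla_z\mathcal E+\delta u_i\|\le\delta/100$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:loc}
On $\mathcal U$, every $q\in\Q$ with $\dist(0,\nabla F(q)+\mathcal N_\Q(q))\le\beta\delta/8$ has $p_T>2$.
\end{lemma}

\paragraph{Step 4: Bound the progress of an algorithm.}
Let $B=\lfloor1/(2048\delta^2)\rfloor$.
\begin{lemma}\label{lem:slow}
Suppose an algorithm makes fewer than $TnB/2$ runs of $f$, or fewer than $TB/2$ gradient runs. Then with probability at least $2/5$ over the hidden vectors, the seeds and its own randomness, $\mathcal U$ holds and its output has $|p_T|<1/4$.
\end{lemma}

\paragraph{Step 5: Convert to a constrained problem.}
Let $x=(\tau,q)$, $\X=[-5,5]\times\Q$ and $\bar y=2$. If $d$ is odd, add one unused coordinate. Define
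\[
h_0(x)=\tau-\tfrac\iota2\|q\|^2,\qquad h_1(x;\xi)=f(q;\xi)/\Lambda_0+\tfrac\iota2\|q\|^2-\tau.
\]
We take $\iota=0$ for the linear objective. If $d\ge\eps^{-2}$, then $s=2\ell^4\delta$, so $J=2$ and $\|q\|^2\le6$ on $\Q$. In that case we may also take $\iota=1$, which makes the constraint paths convex.

The point $x_{\rm in}=(1,0)$ is strictly feasible and has $\Phi(x_{\rm in})=1$. Also $\Phi\ge h(\cdot,1)=F/\Lambda_0\ge-1/2$. All paths are $5$-Lipschitz on $\X^+$. So Lemma~\ref{lem:reg} gives Assumptions \ref{a1}--\ref{a3} with $K=10$ on $\mathcal U$.

Let $(x,y)$ be $\eps$-stationary. We claim that $|y-1|\le\eps$. Since $\partial_\tau h=1-y$, the inequality $1-y>\eps$ would force $\tau\le-5+\eps$. Then $h_1(x)\ge1$ and $|\mathfrak g_y|=\min\{h_1(x),(2-y)/\lambda\}\ge1$, a contradiction. Similarly, $y-1>\eps$ would force $\tau\ge5-\eps$, $h_1(x)\le-1$ and $|\mathfrak g_y|\ge1$.

It follows that $\|\nabla_qh-\nabla F(q)/\Lambda_0\|\le4\eps$. Let $q^+=\mathcal P_\Q[q-\gamma\nabla_qh]$. Then $\|q^+-q\|\le\gamma\eps$ and $(q-q^+)/\gamma-\nabla_qh\in\mathcal N_\Q(q^+)$. Hence
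\[
\dist(0,\nabla F(q^+)+\mathcal N_\Q(q^+))\le6\Lambda_0\eps=\beta\delta/8.
\]
Lemma~\ref{lem:loc} gives $p_T(q^+)>2$, so $p_T(q)>2-\eps/s\ge1$.

By Lemma~\ref{lem:slow} and averaging, an algorithm with the budget stated there fails with probability at least $2/5>1/3$ for some choice of hidden vectors in $\mathcal U$. Finally,
\[
TB=\Omega\Big(\frac1{\ell^4\delta^3s}\Big)=\Omega\Big(\frac{1}{\ell^{10}\eps^3}\min\Big\{\frac{\sqrt d}{\ell},\frac1{\ell^6\eps}\Big\}\Big)=\Omega(\ell^{-16}\mathcal R),
\]
and $n\ge d/3$. This completes the proof.
\end{proof}

\subsection{A Matching Upper Bound}

\begin{theorem}[Upper Bound]\label{thm:upper}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm~\ref{alg} returns an $\eps$-stationary point with probability at least $1-\eps$. It uses $\tilde O(d\mathcal R(d,\eps))$ runs, or $\tilde O(\mathcal R(d,\eps))$ gradient runs. The hidden constants depend only on $K$ and $m$.
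\end{theorem}

\begin{proof}
The algorithm forms $O(\eta^{-2})$ estimates. Choose $p$ of order $\eps\eta^2$ in Lemma~\ref{lem:est}, so that all of them meet their tolerances with probability at least $1-\eps$. We work on this event.

\paragraph{Step 1: Bound the errors.} Each $G_k$ is a sum of at most $\bar\nu+1$ estimates, so $\|G_k-\nabla H(x_k)\|\le\eta$. A step of length at most $\eta$ therefore adds at most $\eta^2+C_1\eta^2/2\le2C_1\eta^2$ to the error of $\hat H$. Throughout an epoch, $\|\hat H_k-H(x_k)\|\le5C_1\eta$. At termination, the same bound holds for $\hat H^+=\hat H_k+G_k(x^+-x_k)$ as an estimate of $H(x^+)$.

\paragraph{Step 2: Show termination.} The definition of $x^+$ and convexity of $\varphi$ show that each nonterminal step has $\varphi(\hat H_{k+1})\le\varphi(\hat H_k)-A\eta^2/2$. Since $\varphi$ is $C_1$-Lipschitz and $Q\ge1/\eta$, a complete epoch gives
\[
\Phi(x_Q)\le\Phi(x_0)+6C_1^2\eta-A\eta/2\le\Phi(x_0)-\eta.
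\]
Thus at most $K/\eta$ epochs are completed, and the algorithm returns.

\paragraph{Step 3: Check the output.} The optimality conditions of the last subproblem are
\[
-G_k^\top(1,y)-A(x^+-x_k)\in\mathcal N_\X(x^+),\qquad(\hat H^+(j))_{j\ge1}\in\mathcal N_\Y(y).
\]
Projections are nonexpansive, so $\|\mathfrak g_x\|\le A\eta+C_1(1+C_1)\eta\le16C_1^2\eta$ and $\|\mathfrak g_y\|\le5C_1\eta$ at $(x^+,y)$. Hence $\|\mathfrak g\|\le\eps$.

\paragraph{Step 4: Count the runs.} In one epoch, level $\nu$ is used at most $Q2^{-\nu}$ times, each time with $\|x_k-x_{k'}\|\le2^\nu\eta$. By Lemma~\ref{lem:est}, this level costs
\[
\tilde O\big(Q2^{-\nu}\,d\eps^{-2}\min\{1,\sqrt d\,2^\nu\eps\}\big)\le\tilde O\big(d\eps^{-2}\min\{\eps^{-1},\sqrt d\}\big)
\]
runs. The estimates at $x_0$ cost $\tilde O(d\eps^{-2})$. There are $O(\ell)$ levels and $O(1/\eps)$ epochs, which gives $\tilde O(d\mathcal R)$. With gradient runs, the leading factor $d$ is absent.
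\end{proof}

\subsection{Interpretation and Implications}

\textbf{Comparison with prior work.} For fixed $m$, Theorem~\ref{thm:upper} replaces the $\tilde O(d\eps^{-7})$ of \cite{JGL} by $\tilde O(\min\{d^{3/2}\eps^{-3},d\eps^{-4}\})$ under weaker assumptions. Unlike MGS, it solves a convex subproblem at each step. By Theorem~\ref{thm:lower}, no method on this class has complexity $\tilde O(d\eps^{-b})$ with $b<4$. Nor does any have complexity $\tilde O(d^b\eps^{-3})$ with $b<3/2$.

\textbf{Effect of kinks.} If every path is $K$-smooth, then $V$ can be replaced by $(\|x-x'\|+\eps)^2$ in Lemmas \ref{lem:kink} and \ref{lem:est}. Level $\nu$ then costs $\tilde O(dQ2^\nu)$ runs per epoch, and the total is $\tilde O(d\eps^{-3})$. So in the range of Theorem~\ref{thm:lower}, kinks raise the worst-case cost by a factor of at least $\min\{\sqrt d,\eps^{-1}\}$, up to logarithms. In particular, Theorem~\ref{thm:lower} does not apply under the smooth-path assumption of \cite{JGL}. It measures the cost of dropping that assumption.

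\textbf{Implication for problem \eqref{eq:cso}.} If the output of Algorithm~\ref{alg} has $y<\bar y$, then $\hat H^+(j)\le0$ and $y(j)\hat H^+(j)=0$ for every $j\ge1$. The infeasibility and complementarity errors are then $O(\eps)$. As in \cite{JGL}, a saturated multiplier gives no feasibility guarantee.

\section{Serial Queuing System}\label{sec:queue}
Consider finitely many customers passing through $d$ stations with service rates $x\in[1,5]^d$. Customer $k$ arrives at time $A_k$ and needs time $Z_{k,i}/x_i$ at station $i$. We take the $Z_{k,i}$ and the interarrival times to be independent unit exponentials. The departure times satisfy
\[
L_{k,i}=\max\{L_{k-1,i},L_{k,i-1}\}+Z_{k,i}/x_i,\qquad L_{k,0}=A_k,\qquad L_{0,i}=0,
\]
so they are convex in $x$ by induction (see \cite{SY}). The average waiting time $W$ is the average over $k$ of $L_{k,d}-A_k-\sum_iZ_{k,i}/x_i$.

Where all $x_i>1/2$, the size, Lipschitz constant and weak convexity modulus of $W$ are $O(\sum_{k,i}Z_{k,i})$, and this sum has an exponential tail. The mean of $W$ is smooth, because $x$ enters only through the exponential densities of the service times. Minimizing a linear cost subject to $\E W\le\bar w$ therefore satisfies Assumptions \ref{a1}--\ref{a3}, with $K$ depending on the system.

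The paths are not smooth. With one station and two customers, $W=\frac12[Z_{1,1}/x-(A_2-A_1)]_+$, which has a kink in $(1,5)$ with positive probability. Thus Theorem~\ref{thm:upper} covers this model, while the smoothness assumption of \cite{JGL} excludes it. Theorem~\ref{thm:lower} is a worst-case statement about the class and does not say that this particular queue is hard.

\section{Conclusion}\label{sec:conclusion}
For Lipschitz, weakly convex paths with smooth means and a fixed number of constraints, the run complexity of CSO is $\min\{d^{3/2}\eps^{-3},d\eps^{-4}\}$ up to logarithmic factors, provided $d\gtrsim\ell^2$ and $\eps\lesssim\ell^{-6}$. We have not optimized the logarithms or the dependence on $m$, and the lower bound does not cover constant dimension. For $d\ll\eps^{-2}$, the hard domain is long in the coordinate $t$. Whether the bound holds there on domains of constant diameter remains open.

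\appendix
\section{Proofs of Lemmas for Theorem \ref{thm:lower}}\label{app:lower}

We first record three facts that hold on $\mathcal U$.

\emph{Few counters matter.} At a given $t$, the functions $D$ and $b_j$ and their derivatives involve only the counters in $I(t)=\{i:|t-i/M|<6\}$. There are at most $12M$ of these, and their vectors $a_i$ are orthonormal. Since $\sum_{I(t)}p_i^2\le4/s^2$ and $|\chi(p)|\le|p|$,
\begin{equation}\label{eq:size}
\delta s\sum_{i\in I(t)}\big(\ell^3|\chi(p_i)|+2\big)=O(\ell^3\delta/s)=O(\kappa/\ell).
\end{equation}

\emph{Few keys matter.} At any $z$, at most $104$ indices have $r_i\ge1$. Indeed, if $k$ indices do, summing their keys and using $\|\Pi\|\le2$ gives $k/4\le2(1.21k+k^2/256)^{1/2}$.

\emph{Sizes of the pieces.} We have $0.8\min\{\|z\|^2,\|z\|\}\le\psi(z)\le\|z\|^2$. For fixed $z$, the inequality $|\ip{\bar\zeta_i}z|\le s\|z\|/4$ fails with probability at most $2e^{-ns^2/32}$, which is negligible. When it holds, $|\ip{\bar\zeta_i-\alpha\delta u_i}z|\le s\|z\|/2$, and \eqref{eq:sigma} gives
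\begin{equation}\label{eq:pieces}
\sigma_i^\alpha\le-\tfrac74s^2\ \text{ if }b_i=0;\qquad
\sigma_i^\alpha\le-s^2\ \text{ if }\|z\|\ge4s;\qquad
\sigma_i^\alpha\ge\tfrac32s^2\ \text{ if }b_i=1,\ \|z\|\le s.
\end{equation}
Below, $\pi_i=e^{\sigma_i^\alpha/\theta}/\sum_{j=0}^Te^{\sigma_j^\alpha/\theta}$.

\subsection{Proof of Lemma \ref{lem:reg}}
\emph{The function $D$ has $O(1)$ first and second derivatives.} By the chain rule, it suffices to check this with $\Pi(v)$ as the variable in place of $v$.

The sum $S$ has $O(M)$ nonzero terms with orthonormal $a_i$. Its gradient in $\Pi(v)$ is thus $O(1/(s\sqrt M))=O(1)$, and its Hessian is $O(1/(Ms^2))=O(1)$. Differentiating in $t$ changes only the bounded windows. Also, $S=0$ unless $-2\le t\le J+2$, where $\kappa|t|\le2$. This handles the first term of \eqref{eq:D}.

Next consider the terms of the sum that do not contain $r_i$. Their derivatives in $t$ alone are bounded by \eqref{eq:size}. Their gradient in $\Pi(v)$ and its $t$-derivative are $O(\ell^3\delta\sqrt M)=O(1)$. Their Hessian in $\Pi(v)$ is tridiagonal in the orthonormal $a_i$, with entries $O(\ell^3\delta/s)=O(1)$. Finally, at most $104$ terms containing $r_i$ are nonzero, and each has first and second derivatives $O(\delta/s)$. On $\Q$ we also have $|D|=O(1)$.

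\emph{The maximum is $O(1)$-Lipschitz and $O(1)$-weakly convex.} Each $s^2b_i$ has gradient $O(s)$ and Hessian $O(1)$, and $\|\bar\zeta_i-\alpha\delta u_i\|\le3$. So every piece has $O(1)$ first and second derivatives. Taking a maximum preserves the Lipschitz constant and the weak convexity modulus. Each $\mathcal M_\alpha$ is likewise $O(1)$-Lipschitz.

\emph{Each $\mathcal M_\alpha$ is $O(\ell^2)$-smooth.} For a unit direction $e$ with $z$-component $e_z$,
\[
\partial_e^2\mathcal M_\alpha=\E\Big[\sum_i\pi_i\partial_e^2\sigma_i^\alpha+\theta^{-1}\operatorname{Var}_{i\sim\pi}(\partial_e\sigma_i^\alpha)\Big].
\]
The first term is $O(1)$. The variance is always $O(1)$, and it is at most $\sum_{i\ge1}\pi_i(\partial_e\sigma_i^\alpha)^2$. Events of negligible probability therefore contribute a negligible amount. So assume that \eqref{eq:pieces} holds and that $|\ip{\bar\zeta_i}{e_z}|\le s$ for all $i$.

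If $\|z\|\le4s$, then $\|\nabla\psi\|\le8s$, so every $\partial_e\sigma_i^\alpha$ is $O(s)$. The second term is then $O(s^2/\theta)=O(\ell^2)$. If $\|z\|>4s$, then \eqref{eq:pieces} gives $\sum_{i\ge1}\pi_i\le Te^{-\ell^2}$, and the second term is negligible.

These bounds give the claims on Lipschitz continuity, weak convexity and smoothness. On $\Q$, all pieces are $O(1)$, and so is $\theta\ln(T+1)$. The Gumbel-max identity then gives $|F|=O(1)$ and $\operatorname{Var}f=O(1)$.\qed

\subsection{Proof of Lemma \ref{lem:noise}}
(i) Differentiating in $\alpha$ gives
\[
\mathcal E=-\delta\int_0^1\E\sum_{i\ge1}\pi_i\ip{u_i}z\,d\alpha.
\]
We have $\partial\pi_i/\partial\sigma_j=\theta^{-1}\pi_i(\mathbf 1_{i=j}-\pi_j)$, and the absolute values of these entries sum to at most $2/\theta$. As $|\ip{u_i}z|\le1.1s$ on $\Q$,
\[
\sum_j|\partial\mathcal E/\partial b_j|\le1.1\delta s\cdot5s^2\cdot2/\theta=11\ell^2\delta s.
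\]
The variables $t$ and $p_i$ enter $\mathcal E$ only through the $b_j$, whose derivatives in these variables are $O(1)$. Moreover, $p_i$ enters only through $\Psi(p_i)$, and $\Psi'$ vanishes outside $(1,2)$.

(ii) By \eqref{eq:pieces}, $\E(1-\pi_i)$ is negligible for every $\alpha$. All pieces have bounded gradients, and $\E\bar\zeta_i=0$ by symmetry. So up to a negligible error,
\[
\nabla_z\mathcal M_\alpha=\E\sum_{j\ge1}\pi_j(\bar\zeta_j-\alpha\delta u_j-\nabla\psi)
\]
equals $-\alpha\delta u_i-\nabla\psi$. Subtract the case $\alpha=0$ from the case $\alpha=1$.\qed

\subsection{Proof of Lemma \ref{lem:loc}}
Since $\Q$ is a product, the residual in each of the blocks $t,v,z$ is at most $\beta\delta/8$. Write $F_i=\partial F/\partial p_i$. For $t\ge0$, every term of \eqref{eq:D} is nonincreasing in every counter. With Lemma~\ref{lem:noise}(i), this shows that $F_i\le0$ if $p_i\le1$. Also $F_i=0$ if $p_i\ge3$.

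\emph{All $F_i$ are small.} We have $\nabla_vF=s^{-1}\sum_{I(t)}F_ia_i$, and hence
\[
-\ip{\nabla_vF}v=-\sum_iF_ip_i\le3\sum_i|F_i|\le3s\sqrt{12M}\,\|\nabla_vF\|\le\tfrac12\|\nabla_vF\|.
\]
If $\|v\|=1$, it follows that $\|\nabla_vF+\nu v\|\ge\frac12\|\nabla_vF\|$ for all $\nu\ge0$. If $\|v\|<1$, the normal cone is trivial. In both cases $\|\nabla_vF\|\le\beta\delta/4$, so
\begin{equation}\label{eq:Fi}
|F_i|\le\beta\delta s/4\qquad\text{for all }i.
\end{equation}

\emph{The nearby counters are ordered.} Call $i\in\{1,\dots,T\}$ \emph{nearby} if $|t-i/M|\le4$, so that $\omega_i^4=1$. Call it \emph{open} if $p_i>2$ and \emph{closed} if $|p_i|<1/2$. The index $0$ counts as open.

A nearby index that is neither open nor closed has $\chi'(p_i)=1$. Then $-F_i\ge(\ell^3-O(\ell^2))\delta s$, contrary to \eqref{eq:Fi}. If a nearby $i$ is closed and $i+1$ is open, the term $\Psi(p_{i+1})\Xi(p_i)$ gives $-F_i\ge\delta s/2$, again contrary to \eqref{eq:Fi}. So every nearby index is open or closed, and the open ones precede the closed ones.

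\emph{No front lies close to $t$.} Call $i$ a \emph{front} if $i-1$ is open and $i$ is closed. Let $I_2=\{1\le i\le T:|t-i/M|\le2\}$, and suppose some $i\in I_2$ is a front. Then $b_i=1$. If $b_j\ne0$, then $j$ is nearby and $j-1$ is nearby or zero, so $j$ is a front. The ordering then forces $j=i$. Thus Lemma~\ref{lem:noise}(ii) applies.

At most $104$ keys contribute to $\nabla_zD$, so $\|\nabla_zD\|\le104\cdot4\cdot2\cdot1.1\,\beta\delta\le\delta/100$. The residual bound in $z$ now gives
\[
\nu z=\delta(u_i+e),\qquad\|e\|\le1/25,
\]
for some $\nu\ge0$ that vanishes unless $\|z\|=s$. The right side is nonzero, so $z/s=(u_i+e)/\|u_i+e\|$. Therefore $\ip{u_i}{z/s}\ge\|u_i\|-2\|e\|>1/2$, and $\Psi(r_i)=1$. The term $\beta\Psi(r_i)\Xi(p_i)$ then gives $-F_i\ge\beta\delta s/2$, contrary to \eqref{eq:Fi}.

\emph{The window has reached the end.} Since $I_2$ contains no front, its indices are all closed or all open. In the first case $S=0$. In the second case $S\ge2$, because at least $M$ indices have $\omega_i^1=1$. In both cases $\Psi'(S)=0$, so \eqref{eq:size} and Lemma~\ref{lem:noise}(i) give
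\[
\partial_tF=\kappa[1-2\Psi(S)]+O(\kappa/\ell).
\]
If the indices are all closed, then $1\notin I_2$, since otherwise $1$ would be a front. So $t>0$ and $\partial_tF\ge\kappa/2$, which violates the residual bound in $t$. Hence they are all open and $\partial_tF\le-\kappa/2$. The residual bound then forces $t=J$. So $T\in I_2$, and $T$ is open.\qed

\subsection{Proof of Lemma \ref{lem:slow}}
Let $N\le TnB=e^{O(\ell)}$ be the budget. We may assume that only the seeds $1,\dots,N$ are used. Write $\zeta_{k,j}$ and $\Gamma_{k,j}$ for the components of seed $k$, and put $w_{k,j}=\zeta_{k,j}-\delta u_j$. We treat the output as one more query.

\emph{An ideal experiment.} The experiment passes through phases $i=1,\dots,T$. When a query arrives in phase $i$, we first test whether $r_i\ge1$. If so, phase $i$ ends and the same query passes to phase $i+1$. The experiment stops if phase $T$ ends.

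If $r_i<1$, we answer the query with the function $f^{(i)}$ obtained from $f$ by three changes:
\begin{itemize}
\item set $p_j=r_j=0$ for all $j\ge i$;
\item delete the pieces $j>i$ from the maximum;
\item replace $\bar\zeta_{k,j}$ by $\zeta_{k,j}$ in the maximum.
\end{itemize}
The function $\mathcal M_0$ depends on the hidden vectors only through the $b_j$, so only the first change affects it.

\emph{The ideal and real experiments agree.} Consider a query answered in phase $i$. The query, and the event that it is answered in this phase, are determined by the algorithm's randomness, the Gumbel variables, $(a_j)_{j<i}$, and $(u_j,\zeta_{\cdot,j})_{j\le i}$. Condition on these. For $j>i$, the vectors $u_j$ and $\zeta_{k,j}$ are still independent Gaussians. For $j\ge i$, the law of $a_j$ is a mixture of uniform laws on unit spheres of subspaces of dimension at least $n/2$.

Recall that $\|\Pi\|\le2$ and $ns^2\ge\ell^2$. Gaussian and spherical tail bounds show that, except with negligible probability,
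\[
|p_j|<\tfrac14\quad(j\ge i),\qquad r_j<1\ \text{ and }\ |\ip{\zeta_{k,j}}z|\le s\|z\|/4\quad(j>i).
\]
By a union bound, these hold for all answered queries except with negligible probability. The same is true of $\mathcal U$ and of the bounds $\|\zeta_{k,j}\|\le2$ and $|\Gamma_{k,j}|\le\ell^2/2$ for all $k,j$.

On this event, in a neighborhood of the query, $\chi(p_j)=\Psi(p_j)=\Psi(r_j)=0$ for all $j\ge i$. In particular, the factor multiplying $\Xi(p_j)$ vanishes for these $j$. For $j>i$ we have $b_j=0$, so \eqref{eq:pieces} gives
\[
\sigma_j^1+\theta\Gamma_{k,j}\le-\tfrac54s^2<-\tfrac12s^2\le\theta\Gamma_{k,0}.
\]
These pieces are strictly inactive, and $f=f^{(i)}$ near the query. The two functions thus have the same value and subdifferential there, and by induction the two experiments coincide. If the output is reached before phase $T$ ends, it has $|p_T|<1/4$.

\emph{Each phase is likely to be long.} Call a phase \emph{short} if it ends after answering fewer than $nB$ runs, or fewer than $B$ gradient runs in the gradient model. Condition on the algorithm's randomness, the Gumbel variables and $(a_j,u_j,\zeta_{\cdot,j})_{j<i}$. This determines whether phase $i$ begins and, if it does, its first query. The key $u_i$ is still $N(0,I/n)$.

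Let the algorithm continue with answers from $f^{(i)}$, ignoring the test. This does not change the first time the test succeeds. A run can be answered from the single measurement $\ip{w_{k,i}}z$. A gradient run can be answered from $w_{k,i}$, which amounts to $n$ such measurements. We give these measurements to the algorithm.

Orthogonalize each measured direction against the earlier ones on the same seed. A measurement is then either redundant or equivalent to observing $-\delta\ip{u_i}e$ for a known unit vector $e$, with fresh $N(0,1/n)$ noise. So the posterior of $u_i$ is Gaussian, with some mean $\hat u$ and covariance
\[
\Sigma=n^{-1}\Big(I+\delta^2\sum ee^\top\Big)^{-1}\preceq I/n,
\]
where the sum is over the nonredundant measurements. After at most $nB$ measurements, $\operatorname{tr}\Sigma\ge1-\delta^2B$. Hence
\[
\E\|\hat u\|^2=1-\E\operatorname{tr}\Sigma\le\delta^2B\le1/2048.
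\]
The posterior mean is a martingale. By Doob's inequality, its norm reaches $1/16$ during these measurements with probability at most $1/8$.

While $\|\hat u\|<1/16$, a query can have $r_i\ge1$ only if $\ip{u_i-\hat u}{\Pi(z/s)}\ge1/8$. This has conditional probability at most $e^{-n/512}$. A union bound over at most $nB+1$ tests shows that phase $i$ is short with probability at most $1/4$.

\emph{Conclusion.} If phase $T$ ends within the budget, more than $T/2$ phases are short. By Markov's inequality, this has probability at most $1/2$. So with probability at least $1/2$ minus a negligible amount, $\mathcal U$ holds and the real output has $|p_T|<1/4$.\qed

\section{Proofs of Lemmas for Theorem \ref{thm:upper}}

\subsection{Proof of Lemma \ref{lem:kink}}
Fix $j$, write $\phi=h_j(\cdot;\xi)$, and suppress $\xi$. Weak convexity gives
\[
\mathcal B(u,x):=\phi(u)-\phi(x)-\ip{g(x)}{u-x}+\tfrac\rho2\|u-x\|^2\ge0\qquad(u\in\X^+).
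\]
Take expectations and let $u\to x$ from every direction. Since $h_j$ is differentiable, $\E g(x)=\nabla h_j(x)$. Smoothness then gives $\E\mathcal B(u,x)\le K\|u-x\|^2$.

Let $\tau=\|x-x'\|<1/K$ and $w=g(x')-g(x)+\rho(x'-x)$. For $\|e\|=\tau$,
\[
\mathcal B(x'+e,x)=\mathcal B(x'+e,x')+\mathcal B(x',x)+\ip we.
\]
All three $\mathcal B$ terms are nonnegative, so $\E[\ip we]_+\le\E\mathcal B(x'+e,x)\le4K\tau^2$. The average of $[\ip we]_+$ over the sphere of radius $\tau$ is $\Omega(\tau\|w\|/\sqrt d)$. Hence $\E\|w\|=O(\sqrt d\,\tau)$, and
\[
\E\|g(x)-g(x')\|=O(\sqrt d\,\|x-x'\|).
\]
Subdividing the segment extends this bound to all $x,x'\in\X$.

Finally, $\|g(x)-g(x')\|\le2\Lambda$, so the second moment is $O(1)$. It is also at most
\[
4K\ell\,\E\|g(x)-g(x')\|+4\E[\Lambda^2\mathbf 1\{\Lambda>2K\ell\}]=O(\ell\sqrt d\,\|x-x'\|+\eps).\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:est}}
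We use the median-of-means estimator \cite{NY,HS}. From $O((1+V_0/a^2)\ln(1/p))$ independent copies of a random vector with total variance at most $V_0$, it returns the mean to Euclidean error $a$ with probability at least $1-p$. With Lemma~\ref{lem:kink} and Assumptions \ref{a2} and \ref{a3}, this proves the claims for gradient runs and for constraint values.

For ordinary runs, let $e$ be uniform on the unit sphere and $0<r<1/K$. Then
\[
\hat g(x):=\frac dr\big(\phi(x+re)-\phi(x)\big)e=d\ip{g(x)}e\,e+dRe,\qquad
R=\frac{\mathcal B(x+re,x)}r-\frac{\rho r}2.
\]
We have $\E|R|\le2Kr$ and $|R|\le2\Lambda$. Thus $\E R^2\le(\E|R|\,\E|R|^3)^{1/2}=O(\sqrt r)$.

For a fixed vector $w$, the vector $d\ip we\,e$ has mean $w$ and second moment $d\|w\|^2$. Use the same $e$ and $\xi$ at $x$ and $x'$, and choose $r$ so that $d^2\E R^2\le\min\{\eps^2,a^2/(16(m+1))\}$. Stack the differences $\hat g(x)-\hat g(x')$ over the $m+1$ outputs. The resulting matrix costs four runs, has bias at most $a/2$, and has second moment $O(dV)$. Median-of-means with accuracy $a/2$ gives the claim. The same argument applied to $\hat g(x)$ alone gives the claim for $\nabla H(x)$.\qed

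\end{document}
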